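\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\V}{{\cal V}}

\begin{document}
\title{Optimal bounded size bias couplings for the number of isolated vertices in random graphs with independent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ count the isolated vertices of a random graph on $n$ vertices whose edges appear independently, with arbitrary probabilities less than one, and put $\ell=\log(n/EY)$. The usual coupling of $Y$ to its size biased version $Y^s$ is unbounded. We study the least $b$ for which some coupling satisfies $Y\le Y^s\le Y+b$, and show that always $b\le 2\ell+20$. When $n$ and $\ell$ tend to infinity we prove that $b\le(1+o(1))\beta$, where $\beta>0$ solves
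\[
\beta\log \ell+\frac{\ell\beta^2}{2n}=\ell,
\]
and that equality holds for the Erd\H{o}s-R\'{e}nyi graph. For that graph, as $n\to\infty$, the constant $b$ stays bounded if and only if $np$ does. When $np\to c\in(0,\infty)$ we find its exact value for large $n$, provided $c$ avoids an explicit sequence of thresholds. Below the first threshold, numerically about $5.12$, that value is $2$.
\end{abstract}
{\def\thefootnote{}
\footnotetext{{\em Mathematics Subject Classification}: Primary 60E15; Secondary 60C05, 05C80.}
\footnotetext{{\em Keywords}: Size biased couplings; isolated vertices; stochastic order; inhomogeneous random graphs}}

\section{Introduction and main results}

For $n\ge 2$ let $K$ be a random graph on $\V=\{1,\ldots,n\}$ in which each pair $vw$ is an edge with probability $p_{vw}\in[0,1)$, independently of the other pairs, and set $p_{vv}=0$. Write $S(H)$ for the set of isolated vertices of a graph $H$ on $\V$, and let
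\[
Y=|S(K)|,\qquad \mu=EY\qquad\mbox{and}\qquad \ell=\log(n/\mu),
\]
so that $e^{-\ell}$ is the expected proportion of isolated vertices. When all pairs have the same probability $p\in(0,1)$ we have the Erd\H{o}s-R\'{e}nyi graph $G(n,p)$, for which $\ell=-(n-1)\log(1-p)$. A variable $Y^s$ has the $Y$-size biased distribution if $P(Y^s=y)=yP(Y=y)/\mu$ for all $y$.

\cite{gg} discovered that a nonnegative variable is concentrated when it can be coupled within a constant of its size biased version, and \cite{ab} sharpened their inequalities. The isolated vertex count has served as an example that falls outside this theory. Its natural coupling, from \cite{gr}, deletes the edges at a random vertex, and can raise the count from $0$ to $n$. \cite{ggr} obtained tail bounds in $G(n,p)$ from this unbounded coupling, using an argument tailored to the model. \cite{cgj} extended the general theory to couplings that are bounded only with some probability, and treat the left tail of $Y$ that way in their Example 3.8. \cite{bgi} constructed bounded couplings for the number of vertices whose degree is at least, or is different from, a given value. This covers $n-Y$ but not $Y$, since size biasing does not commute with taking complements.

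These works do not say whether the lack of a bound is a defect of one construction or a property of the law of $Y$. To decide this, define
\[
b(Y)=\min\{k\ge 0: \mbox{there is a coupling with $Y\le Y^s\le Y+k$ almost surely}\},
\]
an integer no larger than $n$. Our first result bounds $b(Y)$ by a function of the expected proportion of isolated vertices alone. No assumption is made on the degrees.

\begin{theorem}\label{thm:general}
For all $n\ge 2$ and all edge probabilities $p_{vw}\in[0,1)$,
\begin{equation}\label{linear}
b(Y)\le 2\ell+20.
\end{equation}
Moreover, as $\ell\to\infty$, uniformly in $n$ and the edge probabilities,
\begin{equation}\label{sublinear}
b(Y)\le \left(1+O\left(\frac{\log\log \ell}{\log \ell}\right)\right)\frac{\ell}{\log \ell}.
\end{equation}
\end{theorem}

The second result shows that the dependence on $\ell$ is real, and that the Erd\H{o}s-R\'{e}nyi graph is asymptotically the worst case among graphs with the same $n$ and $\mu$. For $\ell>1$ let $\beta=\beta(n,\ell)$ be the positive solution of
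\begin{equation}\label{beta}
\beta\log \ell+\frac{\ell\beta^2}{2n}=\ell,\qquad\mbox{that is,}\qquad
\beta=\frac{2\ell}{\log \ell+\sqrt{\log^2\ell+2\ell^2/n}}.
\end{equation}

\begin{theorem}\label{thm:extremal}
For any sequence of random graphs as above with $n\to\infty$ and $\ell\to\infty$,
\[
b(Y)\le (1+o(1))\beta(n,\ell).
\]
If the graphs are Erd\H{o}s-R\'{e}nyi graphs then $b(Y)\sim\beta(n,\ell)$.
\end{theorem}

From (\ref{beta}) one sees that, as $n$ and $\ell$ tend to infinity,
\begin{equation}\label{regimes}
\beta\sim\frac{\ell}{\log\ell}\quad\mbox{if}\quad\frac{\ell}{\sqrt n\log n}\to0,
\qquad\mbox{and}\qquad
\beta\sim\sqrt{2n}\quad\mbox{if}\quad\frac{\ell}{\sqrt n\log n}\to\infty.
\end{equation}

\begin{corollary}\label{cor:iff}
(a) For $G(n,p)$ with $p=p_n\in(0,1)$ and $n\to\infty$, the sequence $b(Y)$ is bounded if and only if $np$ is bounded.

(b) The largest value of $b(Y)$ over all choices of edge probabilities on $n$ vertices is asymptotic to $\sqrt{2n}$ as $n\to\infty$. Its largest value over all $n$ and all edge probabilities with $\mu\ge ne^{-x}$ is asymptotic to $x/\log x$ as $x\to\infty$.
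\end{corollary}

\proof If $np$ is bounded then so is $\ell$, and (\ref{linear}) applies. Otherwise $\ell\ge(n-1)p$ tends to infinity along a subsequence, and so does $\beta$. This gives (a). The upper bounds in (b) follow from Theorems \ref{thm:general} and \ref{thm:extremal}, as $\beta\le\sqrt{2n}$. By (\ref{regimes}) they are attained by $G(n,1/2)$, and by the Erd\H{o}s-R\'{e}nyi graph with $n=\lceil x^2\rceil$ and $\ell=x$, respectively. \qed

\medskip
When $np$ converges to a positive constant, the regime of Corollary 1.1 of \cite{ggr}, we can compute $b(Y)$ exactly. Let $g(a)=e^a/a$, set $c_1=0$, and for integers $k\ge2$ let
\begin{equation}\label{ck}
c_k=\inf\left\{c>0:\ g(c)\ge g(a)\bigl(1+(c-a)g(a)\bigr)^{k-1}\mbox{ for some }a\in(0,c)\right\}.
\end{equation}

\begin{theorem}\label{thm:sparse}
The sequence $c_k$ is strictly increasing and tends to infinity. If $K$ is $G(n,p)$ and $np\to c$, where $c_{k-1}<c<c_k$ for some $k\ge 2$, then $b(Y)=k$ for all sufficiently large $n$.
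\end{theorem}

Numerical evaluation of (\ref{ck}), which plays no part in the proofs, gives $c_2\approx5.12$, $c_3\approx 9.66$ and $c_4\approx14.58$. Thus for $c<c_2$ and large $n$ the difference $Y^s-Y$ can be confined to $\{0,1,2\}$.

As each edge affects only two vertices, Chernoff type bounds for $Y$ hold for all edge probabilities by the results of \cite{finner} and \cite{glss}, and we do not claim to improve on those. A bounded coupling gives information of a local kind, comparing tails at nearby points. By Lemma 2.1 of \cite{ab}, for every $k>0$ with $k\ge b(Y)$ and all $t\ge0$,
\begin{equation}\label{local}
P(Y\ge t+k)\le\frac{\mu}{t+k}P(Y\ge t)\qquad\mbox{and}\qquad P(Y\le t)\le\frac{t+k}{\mu}P(Y\le t+k).
\end{equation}
By Theorem \ref{thm:general} these inequalities hold with $k=2\ell+20$ in every graph considered here.

Our couplings are quantile couplings, and we do not realize them by an explicit modification of the graph. For integer $t$ put
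\[
P_t=P(Y=t),\qquad \tau_t=tP_t,\qquad T(t)=\sum_{y\ge t}\tau_y=\mu P(Y^s\ge t)\qquad\mbox{and}\qquad F(t)=\mu P(Y\ge t).
\]
Since $Y^s$ is stochastically larger than $Y$, Lemma 7.1 of \cite{ab} specializes as follows.

\begin{proposition}\label{prop:criterion}
For an integer $k\ge0$, we have $b(Y)\le k$ if and only if $T(t+k)\le F(t)$ for all integers $t$.
\end{proposition}

The inequality is trivial unless $1\le t\le n-k$. To verify it we start from the edge deletion coupling, and observe that a long jump in that coupling can be interrupted part way in a great many ways. This bounds the probability of jumping across an interval by a small multiple of the mass of $Y$ at an interior point.

Throughout we write $P(H)=P(K=H)$ and $\lambda_{vw}=-\log(1-p_{vw})$. If $H'$ is obtained from $H$ by adding a set $\Gamma$ of new edges, then
\begin{equation}\label{add}
P(H')=P(H)\prod_{vw\in\Gamma}(e^{\lambda_{vw}}-1)\ge P(H)\prod_{vw\in\Gamma}p_{vw}.
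\end{equation}

\section{Proof of Theorem \ref{thm:general}}

Let $\pi_w$ be the probability that $w$ is isolated, let $K^w$ be $K$ with all edges at $w$ deleted, and let $Y^w=|S(K^w)|$. The law of $K^w$ is that of $K$ given that $w$ is isolated. Hence $T(u)=\sum_w\pi_wP(Y^w\ge u)$, and as $F(t)=\sum_w\pi_wP(Y\ge t)$,
\[
T(u)-F(t)\le\sum_{w\in\V}\pi_wP(Y^w\ge u,\,Y<t).
\]
If $w\in S(H)$ then $\pi_wP(K^w=H)=P(H)$. Given $K^w=H$, the neighbors of $w$ in $K$ that belong to $S(H)$ form a random set $A_{H,w}$, which contains each $v\in S(H)\setminus\{w\}$ independently with probability $p_{vw}$. Since $Y\ge|S(H)|-1-|A_{H,w}|$, we obtain for all integers $t$ and $u$
\begin{equation}\label{flux}
T(u)-F(t)\le\sum_{H:|S(H)|\ge u}P(H)\sum_{w\in S(H)}P\bigl(|A_{H,w}|\ge|S(H)|-t\bigr).
\end{equation}

\begin{lemma}\label{lem:jump}
Let $D,i,j,m$ be positive integers with $\binom Di\ge2De^\ell$, and let $\rho=\frac mD\binom{m+j}{j}$. Then for every integer $t$,
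\[
T(t+m+j)-F(t)\le\frac{\tau_{t+m-1}}{\rho}+\frac\mu2P(t-i-1\le Y<t).
\]
\end{lemma}

\proof Let $u=t+m+j$, and let $D_v=\sum_wp_{vw}$ be the expected degree of $v$. Consider a pair $(H,w)$ appearing in (\ref{flux}) and write $A=A_{H,w}$. For $y\le u-2$ and $U\subset\V$, let $N_{H,w}(y,U)$ be the number of pairs $(J,v)$ with
\[
J\subset A,\qquad |J|=|S(H)|-y-1\qquad\mbox{and}\qquad v\in(A\setminus J)\cap U.
\]
A set $J\subset S(H)\setminus\{w\}$ of this size is nonempty. So the graph $H'$ obtained from $H$ by joining $w$ to all of $J$ has $S(H')=S(H)\setminus(J\cup\{w\})$, a set of size $y$. The pair $(H',w)$ determines $(H,J)$. By (\ref{add}), for $v\in S(H')$ we have $P(H)P(J\cup\{v\}\subset A)\le P(H')p_{vw}$. Summing,
\begin{equation}\label{count}
\sum_{H:|S(H)|\ge u}P(H)\sum_{w\in S(H)}EN_{H,w}(y,U)
\le\sum_{H':|S(H')|=y}P(H')\sum_{v\in S(H')\cap U}\ \sum_{w\in\V}p_{vw}
=\sum_{v\in U}D_vP(v\in S(K),Y=y).
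\end{equation}

Now take $U=\{v:D_v\le D\}$ and suppose that $|A|\ge|S(H)|-t$. If $A\subset U$, use $y=t+m-1$. The sets $J$ then satisfy $|J|\ge j$ and $|A|-|J|\ge m$, so that $N_{H,w}(t+m-1,U)\ge m\binom{m+j}j=D\rho$. If instead $A$ contains a vertex outside $U$, use $y=t$. Then $|J|\le|A|-1$, so $N_{H,w}(t,\V\setminus U)\ge1$. Therefore (\ref{flux}) and (\ref{count}) yield
\begin{equation}\label{split}
T(u)-F(t)\le\frac{\tau_{t+m-1}}\rho+\sum_{v\notin U}D_vP(v\in S(K),Y=t).
\end{equation}

Fix $v\notin U$. Choosing distinct vertices one at a time, and using $p_{vw}\le1$ and $D_v>D\ge i$, we find
\[
\sum_{I\subset\V,\,|I|=i}\ \prod_{w\in I}p_{vw}\ge\frac{D_v(D_v-1)\cdots(D_v-i+1)}{i!}\ge\frac{D_v}D\binom Di\ge2e^\ell D_v.
\]
Suppose $v\in S(H)$ and $|S(H)|=t$. Joining $v$ to a set $I$ of $i$ other vertices gives a graph that has between $t-i-1$ and $t-1$ isolated vertices, and that determines $(H,I)$. So by (\ref{add}),
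\[
2e^\ell D_vP(v\in S(K),Y=t)\le P(t-i-1\le Y<t).
\]
We substitute this into (\ref{split}), where the sum has at most $n=\mu e^\ell$ terms. \qed

\begin{lemma}\label{lem:iterate}
In the setting of Lemma \ref{lem:jump}, let $q$ be a positive integer with $q(j+1)\ge m$ and $\rho^{q+1}\ge2e^\ell$. Then
\[
b(Y)\le i+m+(q+1)(j+1).
\]
\end{lemma}

\proof Call the right hand side $k$, and suppose that $T(t_0+k)>F(t_0)$ for some $t_0$. Let $y$ be an integer with $t_0+i+m\le y\le t_0+k-j-1$, and put $t=y-m+1$ and $u=y+j+1$. Then $t-i-1\ge t_0$ and $u\le t_0+k$, and
\[
T(u)-F(t)>\bigl(T(u)-T(t_0+k)\bigr)+\bigl(F(t_0)-F(t)\bigr).
\]
Comparing with Lemma \ref{lem:jump} gives
\begin{equation}\label{step}
\frac{\tau_y}\rho>\sum_{y+j+1\le x<t_0+k}\tau_x+\frac\mu2P(t_0\le Y\le y-m).
\end{equation}
Apply (\ref{step}) at the points $y_h=t_0+i+m+h(j+1)$ for $h=0,\ldots,q$. For $h<q$ it gives $\tau_{y_h}>\rho\tau_{y_{h+1}}$. For $h=q$, since $y_0\le y_q-m$, it gives $\tau_{y_q}>\rho\mu P_{y_0}/2$. Hence
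\[
y_0P_{y_0}=\tau_{y_0}>\rho^{q+1}\mu P_{y_0}/2\ge nP_{y_0},
\]
which is impossible as $Y\le n$. Proposition \ref{prop:criterion} completes the proof. \qed

\medskip
It remains to choose the parameters. For (\ref{linear}) let $h=\lceil\ell/2\rceil+2$, so that $e^\ell\le e^{2(h-2)}$, and take
\[
i=m=h,\qquad D=12h,\qquad j=h+3\qquad\mbox{and}\qquad q=1.
\]
Induction on $h\ge2$ shows that $12^h\ge24he^{2(h-2)}$, and so $\binom Di\ge12^h\ge2De^\ell$. The quantity $\rho=\binom{2h+3}h/12$ equals $7/4$ at $h=2$ and at least triples when $h$ increases by one, so $\rho^2\ge2e^\ell$. Lemma \ref{lem:iterate} now gives $b(Y)\le4h+8\le2\ell+20$.

For (\ref{sublinear}) let $\ell$ be large, write $L=\log\ell$, and take
\[
i=m=\lceil\ell/L^2\rceil,\qquad D=m\lceil e^{2L^2}\rceil,\qquad j=\lceil L^3\rceil\qquad\mbox{and}\qquad
q=\left\lceil\frac{\ell+1}{(j+1)(L-6\log L)}\right\rceil.
\]
Then $\log D=O(L^2)$, so $\binom Di\ge(D/i)^i\ge e^{2\ell}\ge2De^\ell$, and
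\[
\log\rho\ge j\log(m/j)-\log D\ge(j+1)(L-6\log L).
\]
Thus $\rho^{q+1}\ge2e^\ell$ and $q(j+1)\ge\ell/L\ge m$. By Lemma \ref{lem:iterate},
\[
b(Y)\le2m+2(j+1)+\frac{\ell+1}{L-6\log L},
\]
which proves (\ref{sublinear}). \qed

\section{Proof of Theorem \ref{thm:extremal}}

We begin with the lower bound for $G(n,p)$. Here all $\lambda_{vw}$ equal $\lambda=\ell/(n-1)$. As $P_{n-1}=0$ and $\mu<n$, we have $T(n)>F(n-1)$, so
\begin{equation}\label{two}
b(Y)\ge2\qquad\mbox{for every Erd\H{o}s-R\'{e}nyi graph.}
\end{equation}
Assume $\ell\ge2$, and let $k=b(Y)$ and $Q_m=P(Y\ge n-m)$. By Proposition \ref{prop:criterion},
\[
(n-m)Q_m\le T(n-m)\le\mu Q_{m+k},
\]
so that $Q_{m+k}\ge e^\ell Q_m/2$ for $0\le m\le n/2$. Let $i=\lceil n/(\ell k)\rceil$ and $m=ik$. Then $(i-1)k<n/\ell\le n/2$, which also implies $m\le n$, and iteration gives $Q_m\ge(e^\ell/2)^iQ_0$. On the other hand, if $Y\ge n-m$ then some set of $m$ vertices contains all the edges, whence
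\[
Q_m\le\binom nme^{\lambda\binom m2}Q_0\le\left(\frac{en}m\right)^me^{\lambda m^2/2}Q_0.
\]
Take logarithms, divide by $i$ and use $n/\ell\le m\le n/\ell+k$ to obtain
\[
\ell-\log2\le k(\log\ell+2)+\frac{\ell k^2}{2(n-1)}.
\]
Comparison with (\ref{beta}) shows that $k\ge(1-o(1))\beta$.

For the upper bound we return to arbitrary edge probabilities. Write $\lambda(A)$ for the sum of $\lambda_{vw}$ over unordered pairs within $A$, and $\lambda(A,A')$ for the sum over pairs joining the disjoint sets $A$ and $A'$. Let $\kappa(A)$ be the number of components of the induced graph $K[A]$. Given $k$, for $A\subset S\subset\V$ define $\Phi_S(A)=\lambda(A)+\lambda(A,\V\setminus S)$ and
\[
Z_1(S)=\sum_{A\subset S,\,|A|\le k}e^{\Phi_S(A)}n^{-|A|},\qquad
Z_2(S)=\sum_{A\subset S,\,|A|\le k}e^{\lambda(A)}En^{-\kappa(A)}.
\]

\begin{lemma}\label{lem:Z}
If $Z_1(S)+Z_2(S)\ge2e^{\ell+1}$ for all $S\subset\V$ with $|S|\ge k$, then $b(Y)\le k$.
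\end{lemma}

\proof Let $t\ge0$. Take $H$ with $|S(H)|\ge t+k$ and $A\subset S(H)$ with $|A|\le k$. Form $H'$ by adding to $H$ any set of edges that lie within $A$ or join $A$ to $\V\setminus S(H)$. Then $|S(H')|\ge t$, and $(H',A)$ determines $H$. By (\ref{add}) the probabilities of these graphs $H'$ sum to $P(H)e^{\Phi_{S(H)}(A)}$. Since $\sum_{A\subset\V}n^{-|A|}=(1+1/n)^n\le e$, we get
\begin{equation}\label{Zbound}
\sum_{H:|S(H)|\ge t+k}P(H)Z_1(S(H))\le eP(Y\ge t).
\end{equation}
If we add only a graph $\Gamma$ on $A$, then $P(H')=P(H)e^{\lambda(A)}P(K[A]=\Gamma)$, and $A$ is a union of as many components of $H'$ as $\Gamma$ has. For fixed $H'$, the sum of $n^{-|{\cal C}|}$ over all collections ${\cal C}$ of its components is again at most $e$. So (\ref{Zbound}) also holds with $Z_2$ in place of $Z_1$. Adding the two inequalities gives $e^\ell P(Y\ge t+k)\le P(Y\ge t)$, and thus $T(t+k)\le nP(Y\ge t+k)\le F(t)$. \qed

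\medskip
Fix $\epsilon>0$ and let $k=\lceil(1+\epsilon)\beta\rceil$. As $\beta\to\infty$, it suffices to show that $b(Y)\le k$ for large $n$. By passing to subsequences we may assume that $\ell/(\sqrt n\log n)\to\alpha\in[0,\infty]$. The case $\alpha=0$ follows from (\ref{sublinear}) and (\ref{regimes}). So let $\alpha>0$, and consider $S\subset\V$ of size $s\ge k$. All estimates below are uniform in $S$.

Since $\pi_v\le\mu$, every vertex satisfies
\begin{equation}\label{mindeg}
\sum_{w\in\V}\lambda_{vw}=-\log\pi_v\ge\ell-\log n,\qquad\mbox{and so}\qquad
2\lambda(S)+\lambda(S,\V\setminus S)\ge s(\ell-\log n).
\end{equation}
The average of $\Phi_S(A)$ over subsets $A\subset S$ of size $k$ is therefore
\begin{equation}\label{average}
\frac{k(k-1)}{s(s-1)}\lambda(S)+\frac ks\lambda(S,\V\setminus S)\ge\frac{k(k-1)}{2s}(\ell-\log n).
\end{equation}
If $\alpha=\infty$ then $k\sim(1+\epsilon)\sqrt{2n}$ and $k\log n=o(\ell)$. In this case (\ref{average}) gives $\log Z_1(S)\ge((1+\epsilon)^2-o(1))\ell$, and Lemma \ref{lem:Z} applies.

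Now let $0<\alpha<\infty$. Then $k$ is of order $\sqrt n$, $k\log n$ is of order $\ell$, and $\log\ell\sim\frac12\log n$. We may assume that $Z_1(S)<2e^{\ell+1}$, and will show that $Z_2(S)$ is large. The assumption implies that, for a constant $M$ depending only on $\alpha$ and $\epsilon$,
\begin{equation}\label{light}
\Phi_S(A)\le M\ell\qquad\mbox{for all $A\subset S$ with $|A|\le k$.}
\end{equation}
By (\ref{average}) and (\ref{light}), $s$ is of order $n$ and $\lambda(S,\V\setminus S)\le M\ell s/k$. So (\ref{mindeg}) gives
\begin{equation}\label{inside}
\lambda(S)\ge(1-o(1))s\ell/2.
\end{equation}

Let $d=\sqrt n/\log n$, and call $v\in S$ thin if $\sum_{w\in S}p_{vw}<d$. We claim that for large $n$ there are fewer than $M'=\lceil3M\rceil$ thin vertices. If not, let $A$ consist of $M'$ thin vertices $v$ together with all $w\in S$ having $p_{vw}>1/2$ for one of them. Then $|A|\le M'(2d+1)\le k$. For each of the chosen $v$, the pairs $vw$ not counted in $\Phi_S(A)$ have $w\in S$ and $\lambda_{vw}\le2p_{vw}$, so their total weight is at most $2d$. By (\ref{mindeg}), $2\Phi_S(A)\ge M'(\ell-\log n-2d)$, contradicting (\ref{light}).

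A dominating set of $K[S]$ is a subset of $S$ that contains each vertex of $S$ or one of its neighbors. Let $\gamma$ be the smallest size of such a set. We bound $\gamma$ by the classical sampling argument; see Chapter 1 of \cite{as}. Select each vertex of $S$ independently with probability $(\log n)/d$. A vertex that is not thin has no selected neighbor with probability at most $1/n$. Adding to the selection all vertices with no selected neighbor yields a dominating set, so
\[
E\gamma\le s(\log n)/d+M'+1=O(\sqrt n\log^2n).
\]

Given $K[S]$, we construct a random set $A\subset S$. Put
\[
B=\left\lfloor\frac{\sqrt n}{\log^3n}\right\rfloor,\qquad N=\left\lfloor\frac sB\right\rfloor,\qquad
j=\lceil\log n\rceil\qquad\mbox{and}\qquad m=\left\lfloor\frac k{j+1}\right\rfloor,
\]
so that $N$ is of order $\sqrt n\log^3n$, $m=o(N)$ and $mj\sim k$. Assign to each vertex of $S$ a dominator, equal or adjacent to it, from a fixed smallest dominating set. Order $S$ so that vertices with the same dominator are consecutive, and cut it into $N$ consecutive blocks of size $B$ or $B+1$, which is possible as $N\ge B$. At most $\gamma$ blocks are mixed, meaning that their vertices do not all have the same dominator. Choose $m$ distinct blocks uniformly, and then a uniform subset of size $j$ from each, independently. Let $A_0$ be the union of these subsets, and obtain $A$ by adding the dominator of the first vertex of each chosen block. Then $|A|\le m(j+1)\le k$, and $A$ has the following three properties.

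First, a chosen block contributes one connected piece to $K[A]$ if it is not mixed, and at most $j+1$ pieces otherwise. Hence
\[
E\kappa(A)\le m+\frac{jm}NE\gamma=O(k/\log n).
\]
Second, given $K[S]$, two vertices in different blocks both lie in $A_0$ with probability at least
\[
\frac{m(m-1)}{N(N-1)}\frac{j^2}{(B+1)^2}\sim\frac{k^2}{s^2}.
\]
For two vertices in the same block the probability is at least $mj(j-1)/(NB(B+1))$, which is larger for large $n$. So by (\ref{inside}) and $s\le n$,
\[
E\lambda(A)\ge(1-o(1))\frac{\ell k^2}{2n}.
\]
Third, given $K[S]$, each value of $A_0$ has probability at most $\binom Bj^{-m}$, and each value of $A$ arises from at most $2^k$ values of $A_0$. So each value of $A$ has conditional probability at most $e^{-\eta}$, where
\[
\eta=mj\log(B/j)-k\log2\sim k\log\ell.
\]

The third property shows that $Z_2(S)\ge e^\eta E[e^{\lambda(A)}n^{-\kappa(A)}]$. Jensen's inequality, the first two properties and (\ref{beta}) then give
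\[
\log Z_2(S)\ge(1-o(1))\left(k\log\ell+\frac{\ell k^2}{2n}\right)-O(k)\ge(1+\epsilon-o(1))\ell.
\]
Lemma \ref{lem:Z} now yields $b(Y)\le k$ for large $n$. \qed

\section{Proof of Theorem \ref{thm:sparse}}

For $k\ge2$ and $0<a\le c$ let
\[
\phi_k(a,c)=\log g(c)-\log g(a)-(k-1)\log\bigl(1+(c-a)g(a)\bigr).
\]
Taking $a=1$ and $c$ large shows that $c_k$ is finite, and $c_k\ge1$ because $g$ decreases on $(0,1]$. As a function of $c$, $\phi_k(a,c)$ is strictly convex and vanishes at $c=a$. Hence
\begin{equation}\label{sign}
\begin{array}{l}
\mbox{if $c<c_k$ then $\phi_k(a,c)<0$ for all $a\in(0,c)$, and}\\
\mbox{if $c>c_k$ then $\phi_k(a,c)>0$ for some $a\in(0,c)$.}
\end{array}
\end{equation}
For $c$ near $c_k$, the value $\phi_k(a,c)$ is negative when $a$ is near $0$. It is also negative when $a<c$ is near $c_k$, since $\partial\phi_k/\partial c=1-1/c-(k-1)g(c)<0$ at $a=c$. By compactness, $\phi_k(a,c_k)\ge0$ for some $a\in(0,c_k)$. For $k\ge3$ this gives $\phi_{k-1}(a,c_k)>0$, and so $c_{k-1}<c_k$.

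We will prove that when $np\to c\in(0,\infty)$ and $k\ge2$, for all large $n$,
\begin{equation}\label{goal}
b(Y)\le k\quad\mbox{if $c<c_k$,}\qquad\mbox{and}\qquad b(Y)>k\quad\mbox{if $c>c_k$.}
\end{equation}
Together with (\ref{two}) this gives the stated value of $b(Y)$. As $\ell\to c$, it also gives $k\le 2c_k+20$ by (\ref{linear}), so that $c_k\to\infty$.

For $x\in[0,1)$ let $a=a(x)>0$ solve $a(1-e^{-a})=c(1-x)$. This is a continuous decreasing function of $x$, and it maps $(e^{-c},1)$ onto $(0,c)$. Let $z=z(x)=x(e^a-1)/(1-x)$. The equation for $a$ gives
\begin{equation}\label{z}
z=xcg(a)=1+(c-a)g(a)\qquad\mbox{and}\qquad xe^c=z\,\frac{g(c)}{g(a)}.
\end{equation}
In particular $z-1$ has the sign of $x-e^{-c}$.

The next lemma is a local counterpart of the large deviation principle of \cite{oc}. It is close in spirit to the enumeration of graphs without isolated vertices by \cite{bcm}, but has a short direct proof.

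\begin{lemma}\label{lem:ratio}
Let $np\to c\in(0,\infty)$. For each $\delta>0$, uniformly in $0\le y\le(1-\delta)n$,
\begin{equation}\label{ratio}
\frac{P_y}{P_{y+1}}=(1+o(1))\frac{y+1}{n-y}\left(e^{a(y/n)}-1\right).
\end{equation}
Moreover, for all sufficiently small $\delta>0$ and all large $n$,
\begin{equation}\label{top}
P_{y+2}\le\tfrac12e^{-c}P_y\qquad\mbox{for all $y\ge(1-\delta)n$.}
\end{equation}
\end{lemma}

\proof Let $\lambda=-\log(1-p)$. Let $W_m$ be the sum of $(e^\lambda-1)^{|\Gamma|}$ over all graphs $\Gamma$ on $m$ labelled vertices with no isolated vertex, where $|\Gamma|$ is the number of edges. Then $P_y=\binom ny(1-p)^{\binom n2}W_{n-y}$. By inclusion-exclusion, with $X$ a normal variable of mean $-\lambda/2$ and variance $\lambda$,
\[
W_m=\sum_{j=0}^m(-1)^{m-j}\binom mje^{\lambda\binom j2}=E(e^X-1)^m
=\frac{e^{-\lambda/8}}{\sqrt{2\pi\lambda}}\int_{-\infty}^\infty(e^u-1)^me^{-u^2/(2\lambda)}e^{-u/2}\,du.
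\]
It suffices to prove (\ref{ratio}) along sequences with $y/n\to x<1$. For $m=n-y-1$ we have $\lambda m\to\xi=c(1-x)$. The absolute value of the integrand is $\exp(f_{\lambda m}(u)/\lambda-u/2)$, where
\[
f_\xi(u)=\xi\log|e^u-1|-u^2/2.
\]
On $(0,\infty)$ the function $f_\xi$ is strictly concave with its maximum at $a(x)$. It tends to $-\infty$ at $0$ and decays quadratically at infinity, and $f_\xi(-u)=f_\xi(u)-\xi u$ for $u>0$. Thus $a(x)$ is its unique global maximizer. By Laplace's method, the integrals for $W_m$ and $W_{m+1}$ are, up to factors $1+o(1)$, equal to their restrictions to any fixed small neighborhood of $a(x)$. Hence $W_{m+1}/W_m\to e^{a(x)}-1$, which gives (\ref{ratio}).

Next, joining two isolated vertices creates a component that is a single edge, and a graph with $y$ isolated vertices has at most $(n-y)/2$ such components. So (\ref{add}) gives $\binom{y+2}2pP_{y+2}\le(n-y)P_y/2$. For $y\ge(1-\delta)n$ it follows that $P_{y+2}\le\delta P_y/((1-\delta)^2np)$, proving (\ref{top}). \qed

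\medskip
Let $t=t_n\in\{1,\ldots,n\}$ be any sequence, considered along a subsequence on which $t/n\to x\in[0,1]$. Recall that $\mu/n\to e^{-c}$. We distinguish four cases.

\medskip\noindent{\em Case 1: $x=1$.} By (\ref{top}), for large $n$ we have $\tau_{y+2}\le nP_{y+2}\le\mu P_y$ for all $y\ge t$. Summing gives $T(t+2)\le F(t)$.

\medskip\noindent{\em Case 2: $x<e^{-c}$.} By (\ref{ratio}), uniformly in $0\le y<t$,
\[
\frac{\mu P_y}{\tau_{y+2}}=\psi(y/n)+o(1)\qquad\mbox{where}\qquad\psi(r)=e^{-c}r\left(\frac{e^{a(r)}-1}{1-r}\right)^2.
\]
The function $\psi$ is continuous and $\psi(0)=0$. For $0<r<e^{-c}$ we have $a=a(r)>c$, and (\ref{z}) gives $\psi(r)=z(r)g(a)/g(c)$. This is less than one, because
\[
z(r)<1-(a-c)<e^{c-a}<g(c)/g(a).
\]
So for large $n$ we have $\tau_{y+2}\ge\mu P_y$ for all $0\le y<t$. Summing gives $\mu-T(t+2)\ge\mu-F(t)$, that is, $T(t+2)\le F(t)$.

\medskip\noindent{\em Case 3: $x=e^{-c}$.} Here $z(x)=1$, so $\tau_{t+j}/\tau_t\to1$ for each fixed $j$. Since $z\ge1$ on $[x,1)$, (\ref{ratio}) and (\ref{top}) show that for large $n$ we have $P_{t+j}\le2^jP_t$ for all $j\ge0$. Inequality (\ref{flux}) with $u=t$ reads
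\[
\frac{T(t)-F(t)}{\tau_t}\le\sum_{j\ge0}\frac{\tau_{t+j}}{\tau_t}P\bigl(\mbox{Bin}(t+j-1,p)\ge j\bigr).
\]
The term of index $j$ is at most $(n/t)(2np)^j/j!$. By dominated convergence the sum tends to $\sum_{j\ge0}P(R\ge j)=1+ce^{-c}<2$, where $R$ is Poisson with mean $ce^{-c}$. But $(T(t)-T(t+2))/\tau_t\to2$, so once more $T(t+2)\le F(t)$ for large $n$.

\medskip\noindent{\em Case 4: $e^{-c}<x<1$.} Now $P_{t+j}/P_t\to z(x)^{-j}$ for each fixed $j$. Since $z>1$ on $[x,1)$, (\ref{ratio}) and (\ref{top}) provide $\theta<1$ such that for large $n$ we have $P_{t+j}\le\theta^jP_t$ for all $j\ge0$. Dominated convergence and (\ref{z}) give
\[
\frac{T(t+k)}{F(t)}\to xe^cz(x)^{-k}=\exp\phi_k(a(x),c).
\]

\medskip
If $c<c_k$, then by (\ref{sign}) the inequality $T(t+k)\le F(t)$ holds eventually in all four cases. It therefore holds for all $t$ once $n$ is large, as otherwise a sequence of violations would have a subsequence on which $t/n$ converges. If $c>c_k$, then by (\ref{sign}) there is $x\in(e^{-c},1)$ with $\phi_k(a(x),c)>0$, and by Case 4 the inequality fails at $t=\lfloor xn\rfloor$ for all large $n$. Proposition \ref{prop:criterion} now yields (\ref{goal}). \qed

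\end{document}
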